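# The Trade-off Between Rounds and Probes in Active Object Localization Under Occlusion

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how the number of sensor probes needed to detect an object depends on the number $R$ of rounds in which the probes are planned, in the model of Andreopoulos and Tsotsos. A template tolerates a mismatch $\tau$ with margin $\gamma$, and the visibility and feature classes have VC-dimension at most $d$, where $72\lceil R/2\rceil\le d\le\tau/\gamma^2$. Let $M=\min\{\tau/\gamma^2,\sqrt d/\gamma\}$. Suppose that labels are noise-free and that every template feature is visible from more than a fraction $\epsilon_0$ of the viewpoints. Then, for each fixed $R$, the worst-case number of probes is

$$\Theta\Big(M+\frac d{\epsilon_0}\Big(\frac Md\Big)^{1/\lceil R/2\rceil}\Big).$$

Rounds therefore help only in pairs. In the worst case, learning the occlusions and then looking from the recommended viewpoints saves at most a constant factor over a single round, while a third round can save a polynomial factor. The lower bound holds even when the only occluder is a planar screen with at most $d$ rectangular windows. Under the same visibility assumption, we determine the trade-off up to a logarithmic factor for every noise rate below $1/2$, and show that heavy noise moves its steps by one round.

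**Keywords** Active vision · Object localization · Occlusion · Rounds of adaptivity · Lower bounds

## 1 Introduction

An active observer uses what it has seen to decide where to look next (Bajcsy 1985; Aloimonos et al. 1988). It spends two resources:

- *Probes:* measurements of one feature from one viewpoint.
- *Rounds:* occasions on which it stops, interprets its measurements and plans new ones.

Tsotsos (1992) emphasized that the benefits of active sensing must be weighed against the cost of planning it. Hollinger et al. (2011) compared adaptive and non-adaptive view selection, and Karasev et al. (2012) related recognition error to the observer's control over its sensor.

Andreopoulos and Tsotsos (2013), henceforth AT, gave a learning-theoretic model in which the occlusions themselves form an unknown concept. Their localization algorithm first samples sensor states uniformly and fits a visibility hypothesis. It then samples features from the viewpoints that this hypothesis recommends. Its repetitions are independent of one another, so all of its sensing fits into two rounds. The first stage takes on the order of $(c_1d/\epsilon_0)\log(c_1/\epsilon_0)$ probes or more, where $c_1$ is the number of features in a cell's search space. AT identify the dependence on $c_1$, which is caused by occlusion, as an obstacle to scaling.

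We ask how far this architecture can be improved, and what further rounds would buy. For fixed $R$, noise-free labels and templates with no almost completely hidden features, we give the answer up to constant factors, in the range of $d$ stated in the abstract. The best two-round cost is $\Theta(M/\epsilon_0)$, which one round already achieves. Three or four rounds cost $\Theta(M+\sqrt{dM}/\epsilon_0)$, and the pattern continues. We also treat label noise and almost completely hidden features, each up to a logarithmic factor.

The closest result we know is due to Rajaraman et al. (2026), and concerns training a reasoning model with a verifier. They reduce a cost of $\tilde O(dC/\epsilon)$ to $\tilde O(dC+d/\epsilon)$ by repeatedly retraining on the inputs that are still answered wrongly. Here $\epsilon$ is the target error, and their coverage coefficient $C$ plays the role of $1/\epsilon_0$. Our upper bound uses the same principle, which goes back to boosting (Schapire 1990). Our main contribution is the lower bound for each number of rounds, together with the pairing of rounds that it reveals.

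Hierarchies of rounds are known in communication complexity (Nisan and Wigderson 1993), noisy computation (Goyal and Saks 2010) and property testing (Canonne and Gur 2018). We borrow from the first of these the idea of a hidden chain that can be uncovered only one link per round. We know of no earlier trade-off of this kind for sensing under occlusion. Other borrowed tools are credited where they are used.

Section 2 explains the main ideas. Section 3 formalizes the problem and states the bounds for one cell, and Sect. 4 extends them to a target map. Sections 5 and 6 discuss the results and conclude. Appendices A and B prove the lower and upper bounds.

## 2 Overview

Without occlusion or noise, about $M$ feature labels are needed to decide whether the object is present. A blind search for a viewpoint costs about $1/\epsilon_0$ probes per feature.

Why should two rounds be needed to make any progress? A *survey* of about $dB/\epsilon_0$ random sensor states yields a hypothesis that gives a good viewpoint for all but a fraction $1/B$ of the features. However, the observer does not know which features are the exceptions, and these may be the ones that decide the question. A *verification* round identifies them, and only then can the next survey concentrate on them. After $j-1$ such pairs of rounds, about $M/B^{j-1}$ features remain, and a last round searches for them blindly. Balancing the costs gives $B=(M/d)^{1/j}$ with $2j-1$ rounds.

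To show that one more round cannot help, we use nested windows. All the features in a group are seen from one hidden viewpoint, except for one hidden block. That block is seen from another hidden viewpoint, except for one hidden sub-block, and so on. Finding the viewpoint of a known block is cheap, and so is finding the exceptional sub-block from a known viewpoint. Doing both in one round costs about $B/\epsilon_0$ probes, where $B$ is the number of sub-blocks.

Noise gives the spare round a purpose. The observer can use it to repeat measurements from viewpoints that are already known to work. Figure 1 summarizes the outcome.

| Rounds $R$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| No noise ($N=1$) | $X$ | $X$ | $X^{1/2}$ | $X^{1/2}$ | $X^{1/3}$ | $X^{1/3}$ |
| Heavy noise ($N\ge X$) | $NX$ | $X$ | $X$ | $X^{1/2}$ | $X^{1/2}$ | $X^{1/3}$ |

**Fig. 1** The factor multiplying $d/\epsilon_0$ in Theorems 1 and 2. Here $X=M/d$ and $N=(1-2\eta)^{-2}$, where $\eta$ is the noise rate

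## 3 Problem Formalization

### 3.1 Scenes and Templates

We first consider one cell and one placement of one template.

**Definition 1 (Scene and Probe)** Let $F$ and $V$ be finite sets of features and viewpoints. A *scene* consists of a visibility function $\mu_\alpha:F\times V\to\{0,1\}$ and a labelling $\mu:F\to\{0,1\}$. A *probe* $(f,v)$ returns the symbol $\alpha$ if $\mu_\alpha(f,v)=0$. Otherwise it returns $\mu(f)$, flipped independently with probability $\eta<1/2$.

**Definition 2 (Occluded Feature)** Fix $0<\epsilon_0<1/2$. A feature is *$\epsilon_0$-occluded* if it is visible from at most a fraction $\epsilon_0$ of $V$. As in AT, such features are required to have label $0$.

**Definition 3 (Template)** A *template* consists of a distribution $D$ on $F$, a labelling $\theta:F\to\{0,1\}$, a tolerance $\tau<1/2$ and a margin $0<\gamma<\tau/2$. The *mismatch* of $\mu$ is $\mathrm{err}(\mu)=D\{f:\mu(f)\ne\theta(f)\}$. The object is *present* if $\mathrm{err}(\mu)\le\tau-\gamma$, and *absent* if $\mathrm{err}(\mu)>\tau$.

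**Definition 4 (Instance)** An *instance* specifies $F$, $V$, a template, and classes $\mathcal H_1,\mathcal H_2$ of VC-dimension at most $d$. Given $\omega\in[0,1]$, a scene is *admissible* if:

- $\mu_\alpha\in\mathcal H_1$ and $\mu\in\mathcal H_2$;
- the object is either present or absent;
- the $\epsilon_0$-occluded features have total $D$-weight at most $\omega$.

In the notation of AT, $\tau=\epsilon(t)$ and $\gamma=c_{cam}\epsilon(t)$. The classes are their visibility and feature binding classes, and a single placement corresponds to $L_c=L_t$. The parameter $\omega$ is our addition, and $\omega=1$ imposes no restriction. Features outside the template can be held fixed in our constructions, so we omit them.

### 3.2 Rounds of Sensing

**Definition 5 ($R$-Round Detector)** In each of $R$ rounds, a detector chooses a list of probes and then receives all their answers. Its choices may depend on the instance, on random coins and on the answers from earlier rounds. Let $Q_R$ be the least $Q$ such that every instance with the given parameters has an $R$-round detector that never exceeds $Q$ probes and is correct with probability at least $2/3$ on each admissible scene.

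The detector knows the template and has unlimited computing power. Our lower bounds therefore apply to any purposive sampling strategy with $R$ rounds, whatever off-line training it has received.

### 3.3 The Trade-off

Write $j=\lceil R/2\rceil$ and

$$M=\min\Big\{\frac{\tau}{\gamma^2},\frac{\sqrt d}{\gamma}\Big\},\qquad X=\frac Md,\qquad N=\frac1{(1-2\eta)^2},$$

$$B_R=\min\big\{(NX)^{1/\lceil R/2\rceil},\;X^{1/\lfloor R/2\rfloor}\big\},$$

where the second term is omitted if $R=1$. When $d\le\tau/\gamma^2$ we have $X\ge1$. When $\eta=0$ we have $B_R=X^{1/j}$. Throughout, $c,C,C_0,C_1,\dots$ are positive absolute constants, and logarithms are natural.

**Theorem 1 (Lower Bound)** *If $72j\le d\le\tau/\gamma^2$, then*

$$Q_R\ge\frac cj\,\Phi,\qquad\text{where}\quad\Phi=NM+\frac{dB_R+\omega M}{\epsilon_0}.$$

*More precisely, there is an instance with a distribution on admissible scenes containing the object, and another on admissible scenes without it, for which the acceptance probabilities of any $R$-round detector making at most $c\Phi/j$ probes differ by less than $0.3$.*

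*For $\omega=0$, we may take $\theta\equiv1$, with visibility given by lines of sight through one planar screen having at most $d$ rectangular windows.*

*Proof* See Appendix A. □

**Theorem 2 (Upper Bounds)** *Let $1\le d\le\tau/\gamma^2$.*

*(a) If $\eta=\omega=0$, then $Q_R\le Cj\,(M+dB_R/\epsilon_0)$.*

*(b) For all $\eta<1/2$ and all $\omega$,*

$$Q_R\le C(j+\log M)\Big(NM+\frac{dB_R+N\omega M}{\epsilon_0}\Big).$$

*(c) For templates with $\theta\equiv1$, the bound in (b) holds with $\tau$ in place of $\omega$, whatever the weight of the $\epsilon_0$-occluded features.*

*Proof* See Appendix B. □

For fixed $R$ and $d$ as in Theorem 1, the two theorems agree up to a constant factor when $\eta=\omega=0$. They agree up to $O(\log M)$ when $\omega=0$ or when $\eta$ is bounded away from $1/2$. The detectors use $\mathcal H_1$ and $\mathcal H_2$ only to find consistent hypotheses and to evaluate them. Assumption 5 of AT supplies both operations.

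## 4 On Localization in a Target Map

In the localization problem there are $|T|$ cells. The algorithm outputs a conjunction of literals stating which cells contain the object. It is tested on a random vector in $\{0,1,\alpha\}^{|T|}$, and the literals at coordinates marked $\alpha$ are ignored. With confidence $1-\delta$, it must agree with the true conjunction on all but a fraction $\epsilon$ of the test distribution.

**Theorem 3 (Localization in $R$ Rounds)**

*(a) Under the hypotheses of Theorem 1, for every $|T|$ there is a localization problem with one template on which any $R$-round algorithm achieving $\epsilon=\delta=1/100$ needs at least $c|T|\Phi/(20j)$ probes.*

*(b) Suppose that each cell has $\kappa$ placed templates with common parameters, each giving weight at most $\omega$ to the $\epsilon_0$-occluded features. Suppose that in each cell either some template has mismatch at most $\tau-\gamma$, or all have mismatch above $\tau$. For $\delta<1/2$, the true conjunction can be found with confidence $1-\delta$ using $R$ rounds and $O(|T|\kappa Q_R\log(|T|\kappa/\delta))$ probes.*

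*Proof* (a) Give the cells disjoint search spaces. Draw their scenes independently from the equal mixture of the two distributions in Theorem 1. Let the test distribution be uniform on the $2|T|$ vectors with exactly one coordinate different from $\alpha$.

Unless the output contains precisely the correct literal for a cell, it errs on one of that cell's two test vectors. The expected fraction of incorrectly reported cells is therefore at most $2\epsilon+\delta=0.03$.

Given a localization algorithm with $Q$ probes, we build a detector. It plants its scene in a uniformly random cell, simulates the other cells, and aborts before exceeding $20Q/|T|$ probes of the planted cell. Under the mixture it aborts with probability at most $0.05$, so it errs with probability at most $0.08$. Its two acceptance probabilities differ by at least $0.84$. Theorem 1 gives $20Q/|T|>c\Phi/j$.

(b) For each cell and each placed template, take the majority of $O(\log(|T|\kappa/\delta))$ independent detectors, all run in parallel. Report the object in a cell if any of its templates is accepted. By a union bound, with probability at least $1-\delta$ every template whose mismatch lies outside $(\tau-\gamma,\tau]$ is classified correctly. All cells are then reported correctly. □

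## 5 Discussion

Fix $R$, and let $d$ lie in the range of Theorem 1. The results have the following consequences.

- **The two-stage architecture has no worst-case advantage.** For $\eta=\omega=0$, both $Q_1$ and $Q_2$ are $\Theta(M/\epsilon_0)$. The one-round detector is still task-directed, since it samples features from the template distribution.
- **The hierarchy is strict.** Fix $d$ and $\gamma/\tau$, and let $\eta=\omega=0$ and $\tau=\epsilon_0=1/m$. Then $Q_R=\Theta(m^{1+1/\lceil R/2\rceil})$.
- **Templates of required features need no assumption on $\omega$.** Let $\theta\equiv1$, and fix $\gamma/\tau$ and $\eta<1/2$. Then $M=\Theta(1/\tau)$, so by Theorems 1 and 2(c) the worst-case cost is $M+(d/\epsilon_0)X^{1/j}$, up to a logarithmic factor.
- **Certifying that features are absent can defeat replanning.** For general templates with $\omega=1$ and a fixed noise rate, the cost is $M/\epsilon_0$ up to a logarithmic factor, for every fixed $R$.

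### 5.1 When Is Occlusion Free?

For $\eta=\omega=0$, an $R$-round observer achieves the occlusion-free cost $O(M)$ precisely when $1/\epsilon_0=O(X^{1-1/j})$. With two rounds, this requires each feature to be visible from a constant fraction of the viewpoints. With three, a fraction of order $\sqrt{d/M}$ is enough.

### 5.2 What Remains Open?

When $R$ grows, Theorems 1 and 2(a) differ by a factor of order $R^2$. We have not determined the logarithmic factors in Theorem 2(b), or the exact cost when $N$ and $\omega$ are both large. Theorem 3 does not show that its dependence on $\kappa$ or $\delta$ is necessary. All the lower bounds concern worst-case instances, and particular visibility classes may be easier.

## 6 Conclusions

For a fixed number of rounds and in the parameter ranges stated above, we have determined what replanning is worth in the AT model. Without noise or $\epsilon_0$-occluded template features, each improvement in the exponent takes two rounds: one to learn a model of the occlusions, and one to discover where that model fails. Heavy noise moves these improvements by one round, because it becomes worthwhile to reserve the final round for repeated measurements.

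## Appendix A: Proof of Theorem 1

### A.1 Overview

The template consists of many groups of features, each hiding one bit. Section A.2 shows that a detector must expose a constant fraction of these bits. Sections A.3 and A.4 give layouts in which exposing a bit is expensive. Set

$$s=\Big\lfloor\frac d{36j}\Big\rfloor,\qquad g=\Big\lfloor\min\Big\{\frac\tau\gamma,\sqrt{\frac s2}\Big\}\Big\rfloor,\qquad k=g^2,\qquad w=\frac\gamma g.$$

Then $s\ge2$, $s\ge d/(72j)$, $g\ge1$ and $2k\le s$. Since $w\le2\max\{\gamma^2/\tau,\gamma\sqrt{2/s}\}$, we have

$$sXw\le\max\{2s/d,\;2\sqrt{2s/d}\}<1/2.\tag{1}$$

There are $s$ groups. Each has the same number of features, at most $X$, and each of these features has weight $w$. One feature of group $i$ is its *key*, with label $Z_i$. The other features of the group have label $0$.

Two further features are always visible. The first has label $1$ and weight $\tau-kw=\tau-g\gamma\ge0$. The second has label $0$ and all the remaining weight, which is positive by (1). Take $\theta\equiv0$.

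Under $P_\pm$, let $Z\in\{0,1\}^s$ be uniform among the strings with $k\pm g$ ones. The mismatch is then exactly $\tau\pm\gamma$. Thus the object is present under $P_-$ and absent under $P_+$.

The *layout* of a group specifies its key and its visibility function. Layouts are drawn independently of each other and of $Z$. Let $\mathcal H_1$ and $\mathcal H_2$ consist of the functions that can occur. At most $s$ features in the groups have label $1$, so $\mathcal H_2$ has VC-dimension at most $s\le d$.

### A.2 Exposing the Hidden Bits

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the bound $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$ for Bernoulli distributions. The first lemma is a version of the standard lower bound for sampling (see Canetti et al. 1995).

**Lemma 1** *Suppose that an adaptive algorithm queries at most $10^{-6}s$ coordinates of $Z$ in expectation under each of $P_-$ and $P_+$. Then its acceptance probabilities differ by less than $0.3$.*

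*Proof* Generate $Z$ by choosing $2k$ *active* positions uniformly, and placing $k\pm g$ ones uniformly among them. Tell the algorithm whether each position it queries is active. By symmetry, the answers to successive new queries are the entries of a uniformly shuffled list. The sequence of activity flags has the same law under $P_-$ and $P_+$, and is independent of the sequence of active bits.

Abort the algorithm before it makes more than $s/40000$ queries or sees more than $k/1000$ active bits. By Markov's inequality, the first cause has probability at most $0.04$. The first $\lfloor s/40000\rfloor$ entries contain at most $k/20000$ active positions in expectation, so the second cause has probability at most $0.05$.

It remains to compare the laws of the first $r=\lfloor k/1000\rfloor$ active bits. If $r=0$, they coincide. Otherwise $k\ge1000$ and $g+r\le k/2$. After $x$ ones and $y$ zeros, the next active bit is $1$ with probability $p_\pm=(k\pm g-x)/(2k-x-y)$. For $x+y<r$,

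$$\mathrm{KL}(p_-\|p_+)\le\frac{4g^2}{(k+g-x)(k-g-y)}\le\frac{16}k.$$

By the chain rule the total divergence is at most $0.016$, so the total variation distance is at most $0.09$. Adding the two abort probabilities gives at most $0.27$. □

Let $\lambda=10^{-14}$. A *reading* of a key is a probe of it from a viewpoint where it is visible. For each group $i$, draw two infinite tapes $T_i^0$ and $T_i^1$. The entries of $T_i^z$ are independent copies of $z$ flipped with probability $\eta$. Successive readings of the key return successive entries of $T_i^{Z_i}$. All other probes use independent noise coins, indexed by their position in the run.

We couple the two tapes so that their prefixes of length $\lfloor\lambda N\rfloor$ differ with probability at most $2\sqrt\lambda$. This is trivial if the prefixes are empty. Otherwise $\eta\ge1/4$, the divergence per entry is at most $16/(3N)$, and the total variation distance between the prefixes is at most $\sqrt{8\lambda/3}\le2\sqrt\lambda$.

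**Definition 6 (Resistant Layout)** A layout distribution is *$L$-resistant* if, for every $R$-round detector, every $Z$ and every group, the following event has probability at most $3\lambda$: the group receives at most $L$ probes, its two prefixes agree, and its key is read more than $\lambda N$ times.

**Lemma 2** *With $L$-resistant layouts, the acceptance probabilities of an $R$-round detector making at most $\lambda sL$ probes differ by less than $0.3$.*

*Proof* Call a group *exposed* if its prefixes differ or its key is read more than $\lambda N$ times. An algorithm that draws the layouts, tapes and coins itself can simulate the detector while querying $Z_i$ only for exposed groups.

At most $\lambda s$ groups receive more than $L$ probes. The expected number of exposed groups is therefore at most $(2\sqrt\lambda+3\lambda+\lambda)s\le10^{-6}s$. Apply Lemma 1. □

### A.3 Nested Windows

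Write $[m]=\{1,\dots,m\}$. Let $V=[K]$, where $K=\lceil1/\epsilon_0\rceil-1$, so that $1/(2\epsilon_0)\le K<1/\epsilon_0$.

For integers $h\ge0$ and $B,n\ge1$, let the features of a group be $[B]^h\times[n]$. Draw the symbols

$$\sigma=(v_0,u_1,v_1,\dots,u_h,v_h,u_*)$$

independently and uniformly, with $v_\ell\in[K]$, $u_\ell\in[B]$ and $u_*\in[n]$. The key is $(u_1,\dots,u_h,u_*)$. Let $A_\ell$ be the block of features beginning with $u_1,\dots,u_\ell$, so that $A_0$ is the whole group. Let $\ell(f)$ be the largest $\ell\le h$ with $f\in A_\ell$. Feature $f$ is visible from $v_{\ell(f)}$ and from no other viewpoint. Since $1/K>\epsilon_0$, no feature is $\epsilon_0$-occluded.

In lexicographic order, each $A_\ell\setminus A_{\ell+1}$ consists of at most two intervals, and $A_h$ is one interval. Order the pairs $(f,v)$ of all the groups by viewpoint, then by group, then by feature. The visible pairs form at most $s(2h+1)$ intervals. For $h\le j$, the VC-dimension of $\mathcal H_1$ is therefore at most $2s(2h+1)\le d$.

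To realize this visibility function in space, put the features in order at points $(x,0,0)$, and the viewpoints at points $(0,y,2)$. The line of sight between two such points crosses the plane $z=1$ at $(x/2,y/2,1)$. An opaque screen in this plane needs one rectangular window for each interval, and one more for the two additional features. The total is at most $s(2h+1)+1\le d$.

**Lemma 3** *This layout is $\lambda^2Kb$-resistant, where $b=B$ if $R=2h$, and $b=\min\{B,nN\}$ if $R=2h+1$.*

*Proof* Let $L=\lambda^2Kb$ and fix a group. Condition on everything except its layout $\sigma$, including the detector's coins and all the noise. We may assume that the detector is defined on every sequence of answers.

We define a *reference run*, in which probes outside the group are answered truthfully. For $0\le\ell<h$, probes inside the group are treated as follows.

- In round $2\ell+1$, features outside $A_\ell$ are answered truthfully. Features in $A_\ell$ are answered as non-key features visible only from $v_\ell$. A probe $(f,v)$ is *lucky* if $f\in A_{\ell+1}$ and $v\in\{v_\ell,v_{\ell(f)}\}$.
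- In round $2\ell+2$, features outside $A_{\ell+1}$ are answered truthfully. Features in $A_{\ell+1}$ return $\alpha$. A probe $(f,v)$ is *lucky* if $f\in A_{\ell+1}$ and $v=v_{\ell(f)}$.

In both cases, a probe that is not lucky receives its true answer and does not read the key. Moreover, the answers in round $t\le2h$ depend only on the first $t$ symbols of $\sigma$. Hence the probes in round $t\le2h+1$ of the reference run depend only on the first $t-1$ symbols.

In round $2\ell+1$, the probes are thus independent of $v_\ell$, $u_{\ell+1}$ and all later symbols. Given the earlier symbols, a probe has $f\in A_{\ell+1}$ with probability at most $1/B$. Given also all the $u$'s, its viewpoint matches $v_\ell$ or $v_{\ell(f)}$ with probability at most $2/K$. So it is lucky with probability at most $2/(BK)$.

In round $2\ell+2$, the probes are independent of $u_{\ell+1}$ and all later symbols. Since $f\in A_{\ell+1}$ implies $\ell(f)\ge\ell+1$, each is lucky with probability at most $1/(BK)$.

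Consider the first $\lfloor L\rfloor$ probes of the group in the reference run. The probability that one of them is lucky is at most $2L/(BK)\le2\lambda$.

If $R=2h+1$, the probes of the last round are independent of $(v_h,u_*)$. Each reads the key with probability at most $1/(nK)$. Among the first $\lfloor L\rfloor$ probes of the group, the expected number of last-round readings is at most $L/(nK)\le\lambda^2N$. This number exceeds $\lambda N$ with probability at most $\lambda$.

Suppose that neither exceptional event occurs, and that the true run makes at most $L$ probes of the group. If the two runs agree before some round, they choose the same probes in it. Those inside the group are among its first $\lfloor L\rfloor$ probes, so none is lucky, and in rounds up to $2h$ the answers agree as well. By induction, the runs make the same probes throughout. The key is therefore read at most $\lambda N$ times. □

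We now choose the parameters.

- If $R=2j$, take $h=j$, $n=1$ and $B=\lfloor X^{1/j}\rfloor$.
- If $R=2j-1$, take $h=j-1$, $B=\lfloor B_R\rfloor$ and $n=\lfloor X/B^h\rfloor$. The definition of $B_R$ gives $B^h\le X$ and $B^j\le NX$. Thus $n\ge1$ and $nN\ge NX/(2B^{j-1})\ge B/2$.

In both cases a group has at most $X$ features, and $b\ge B_R/4$. Lemmas 2 and 3 give the lower bound

$$\lambda^3sKb=\Omega\Big(\frac{dB_R}{j\epsilon_0}\Big).\tag{2}$$

### A.4 The Remaining Terms

*The term $NM$.* Give each group $n=\lfloor X\rfloor$ features, all of them always visible, and choose its key uniformly. Let $L=\lambda^2nN$.

In the reference run for group $i$, its key uses $T_i^0$ regardless of $Z_i$. All the features of the group then behave alike, so the probes are independent of the key's position. The first $\lfloor L\rfloor$ probes of the group contain at most $\lambda^2N$ readings in expectation, and more than $\lambda N$ with probability at most $\lambda$. Outside this event, if the prefixes agree and the true run makes at most $L$ probes of the group, the two runs agree probe by probe. The layout is thus $L$-resistant, and Lemma 2 gives $\Omega(NM/j)$.

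*The term $\omega M/\epsilon_0$.* If $\omega X<1$, then $\omega M<dB_R$ and (2) suffices. Otherwise, give each group $n=\lfloor\omega X\rfloor$ features. Choose the key uniformly, and make it visible from one uniform viewpoint in $[K]$. The other features of the group are never visible. By (1), the $\epsilon_0$-occluded features have weight at most $snw\le\omega$. The VC-dimension of $\mathcal H_1$ is at most $s$.

The reference run answers $\alpha$ throughout the group. Each of its probes reads the key with probability at most $1/(nK)$, and the two runs agree until this happens. The layout is thus $\lambda nK$-resistant, and Lemma 2 gives $\Omega(\omega M/(j\epsilon_0))$.

The largest of the three bounds is $\Omega(\Phi/j)$. The first two layouts have no $\epsilon_0$-occluded features, so in them we may complement all labels and take $\theta\equiv1$. The fully visible layout needs only one window. This proves Theorem 1. □

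## Appendix B: Proof of Theorem 2

### B.1 Combining Three Consistent Hypotheses

We use the following form of the bound of Blumer et al. (1989). Let a class have VC-dimension at most $d$, and let $0<\epsilon\le1/8$. With probability at least $1-\epsilon$, every member of the class that agrees with a target member on at least $C_1(d/\epsilon)\log(1/\epsilon)$ independent examples has error at most $\epsilon$.

The next lemma and its proof are due to Aden-Ali et al. (2024). We repeat the argument because our hypotheses also depend on information beyond the sample.

**Lemma 4** *Let $\mathcal H$ have VC-dimension at most $d$, and let $h^*\in\mathcal H$. Let $(S,h)$ be jointly distributed, where $S\sim P^m$ and $h\in\mathcal H$ agrees with $h^*$ on $S$. The majority of three independent copies of $h$ has expected error at most $C_0d/m$ under $P$.*

*Proof* Put $p(x)=\Pr[h(x)\ne h^*(x)]$. The expected error of the majority is at most $3\,\mathbb E_Pp^2$. For $i\ge1$, let $Y_i=\{x:2^{-i}<p(x)\le2^{1-i}\}$ and $\epsilon_i=2^{-i-2}$.

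Suppose that $mP(Y_i)\ge C_2d\,i2^i$, with $C_2$ sufficiently large. By Chernoff's bound, with probability at least $1-\epsilon_i$ the sample has at least $C_1(d/\epsilon_i)\log(1/\epsilon_i)$ points in $Y_i$. Given their number, these points are independent draws from $P(\cdot\mid Y_i)$. The expected error of $h$ under $P(\cdot\mid Y_i)$ is then at most $3\epsilon_i<2^{-i}$, which contradicts the definition of $Y_i$.

Hence $P(Y_i)<C_2d\,i2^i/m$ for every $i$, and $\mathbb E_Pp^2\le\sum_i4^{1-i}P(Y_i)\le8C_2d/m$. □

### B.2 Surveying and Verifying

An entry in a list of features is *resolved* once we have recorded a viewpoint from which a probe has seen it.

**Lemma 5** *Given a list $U$ of features and a number $B\ge2$, two rounds and $O(dB/\epsilon_0)+|U|$ probes suffice to resolve all but an expected number of at most $|U|/B$ of the entries that are not $\epsilon_0$-occluded.*

*Proof* In the first round, probe three independent samples of size $\lceil4C_0dB/\epsilon_0\rceil$, drawn uniformly from $U\times V$. Noise does not affect visibility, so each sample has a consistent hypothesis in $\mathcal H_1$. Let $h$ be the majority of these hypotheses, and let $e(f)$ be the fraction of viewpoints at which $h(f,\cdot)$ is wrong. By Lemma 4,

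$$\mathbb E\sum_{f\in U}e(f)\le\frac{\epsilon_0|U|}{4B}.$$

For each entry $f$, draw $\lceil(2/\epsilon_0)\log(2B)\rceil$ uniform viewpoints without probing them. In the second round, probe the first of these with $h(f,v)=1$, if there is one.

Suppose that $f$ is not $\epsilon_0$-occluded and $e(f)\le\epsilon_0/2$. Then $h(f,\cdot)$ accepts at least a fraction $\epsilon_0/2$ of $V$. No viewpoint is selected with probability at most $1/(2B)$. A selected viewpoint is uniform among those accepted, so it fails with probability at most $2e(f)/\epsilon_0$.

The entry thus stays unresolved with probability at most $1/(2B)+2e(f)/\epsilon_0$. This bound holds trivially when $e(f)>\epsilon_0/2$. Summing over the entries proves the lemma. □

Start with $n$ independent features drawn from $D$, and apply Lemma 5 repeatedly to the unresolved entries. Let $U_p$ be the list remaining after $p$ applications. Then $\mathbb E|U_p|\le\omega n+\mathbb E|U_{p-1}|/B$, so

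$$\mathbb E|U_p|\le2\omega n+n/B^p.\tag{3}$$

This takes $2p$ rounds and $O(p(n+dB/\epsilon_0))$ probes.

### B.3 Estimating the Mismatch

**Definition 7 (Weighted Sample)** A *weighted sample* consists of independent features $f_1,\dots,f_n\sim D$, weights $W_i\ge0$, and the labels $\mu(f_i)$ for which $W_i>0$. Conditionally on some history that includes the features, the weights must be independent, with $\mathbb EW_i=1$, $\mathbb EW_i^2\le2$ and $\Pr[W_i>0]\ge1/2$.

The following estimator uses a learned control variate, a classical Monte Carlo device (see Blanchet et al. 2023).

**Lemma 6** *Four independent, identically distributed weighted samples of size $n=\lceil C_3M\rceil$ suffice to detect the object with error probability at most $1/10$.*

*Proof* Let $\phi:F\to\{0,1\}$ be independent of the fourth sample, and put

$$r(f)=\mathbf 1[\mu(f)\ne\theta(f)]-\mathbf 1[\phi(f)\ne\theta(f)].$$

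From the fourth sample, compute $\hat e=\mathrm{err}(\phi)+\frac1n\sum_iW_ir(f_i)$. Declare the object present if $\hat e\le\tau-\gamma/2$.

Write $e=\mathrm{err}(\mu)$. Then $\hat e-e$ is the sum of $\frac1n\sum_i(r(f_i)-\mathbb E_Dr)$ and $\frac1n\sum_i(W_i-1)r(f_i)$. Given $\phi$, these two terms are uncorrelated, and each has second moment at most $\mathbb E_Dr^2/n$. Therefore

$$\mathbb E[(\hat e-e)^2\mid\phi]\le\frac{2D\{\phi\ne\mu\}}n.\tag{4}$$

*Case $M=\tau/\gamma^2$.* Take $\phi=\theta$, so that $D\{\phi\ne\mu\}=e$. Let $x=|e-\tau+\gamma/2|$. Then $x\ge\gamma/2$ and $e\le\tau+x$. By Chebyshev's inequality, the error probability is at most $2(\tau+x)/(nx^2)\le10\tau/(n\gamma^2)$.

*Case $M=\sqrt d/\gamma$.* Fit a member of $\mathcal H_2$ to the known labels in each of the first three samples, and let $\phi$ be their majority.

For the analysis, discard further entries at random, so that given the history each entry is labelled and retained with probability exactly $1/2$, independently. Replace all other entries by a dummy point on which every concept vanishes. The result is an independent sample from the equal mixture of $D$ and the dummy point, and the fitted hypothesis is consistent with it. Lemma 4 gives $\mathbb E\,D\{\phi\ne\mu\}\le2C_0d/n$. By (4), the error probability is at most $16C_0d/(n\gamma)^2$.

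In both cases, a sufficiently large $C_3$ completes the proof. □

### B.4 The Final Rounds

We produce the four samples by independent parallel runs. In each case we bound the expected number of probes, and abort before exceeding ten times that bound. This adds at most $1/10$ to the error probability.

*Proof of (a).* Apply Lemma 5 a total of $j-1$ times, with $B=2X^{1/j}$. By (3), an expected $O(dB)$ entries remain. Resolved entries have known labels and receive weight $1$.

For the others we use randomized truncation (see Rhee and Glynn 2015), which avoids a logarithmic factor. For each such entry, draw an independent integer $G\ge1$ with $\Pr[G\ge\ell]=2^{1-\ell}$. In round $2j-1$, probe the entry from $G$ batches of $\lceil2/\epsilon_0\rceil$ uniform viewpoints. Set $W=2^{\ell-1}$ if it is first seen in batch $\ell$, and $W=0$ if it is not seen.

Let $\pi_\ell$ be the probability that, in an unending sequence of batches, the entry is first seen in batch $\ell$. Since $\omega=0$, we have $\sum_\ell\pi_\ell=1$, $\pi_1\ge1-e^{-2}$ and $\pi_\ell\le e^{-2(\ell-1)}$. Thus $\Pr[W>0]\ge1/2$, and

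$$\mathbb EW=\sum_\ell\pi_\ell=1,\qquad\mathbb EW^2=\sum_\ell2^{\ell-1}\pi_\ell\le\frac1{1-2e^{-2}}<2.$$

We have obtained a weighted sample. Since $\mathbb EG=2$, the last round has expected cost $O(dB/\epsilon_0)$. Lemma 6 proves (a).

*Proof of (b).* We recover all $n$ labels and set every weight to $1$. Let $t=4\log(200n)=O(\log M)$. By Hoeffding's inequality, the majority of at least $tN$ noisy copies of a label is wrong with probability at most $e^{-t/2}$. There are two schedules.

The first schedule uses $2j-1$ rounds and $B=2(NX)^{1/j}$. Apply Lemma 5 a total of $j-1$ times. In the last round, probe each resolved entry $\lceil tN\rceil$ times from its recorded viewpoint, and each unresolved entry from $\lceil2tN/\epsilon_0\rceil$ uniform viewpoints. Assign the majority label if there are at least $tN$ answers other than $\alpha$, and assign $0$ otherwise.

A feature with label $1$ is not $\epsilon_0$-occluded. By Chernoff's bound, it receives too few answers with probability at most $e^{-t/4}$. By (3) and $NM/B^{j-1}\le dB$, the last round has expected cost

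$$O\big(tNM+t(dB+N\omega M)/\epsilon_0\big).$$

The second schedule is available when $j'=\lfloor R/2\rfloor\ge1$. It uses $2j'$ rounds and $B=2X^{1/j'}$. Apply Lemma 5 a total of $j'-1$ times. In the next round, probe each unresolved entry from $\lceil t/\epsilon_0\rceil$ uniform viewpoints. In the last round, probe every entry that is now resolved $\lceil tN\rceil$ times from its recorded viewpoint, and take the majority. Assign $0$ to the remaining entries.

A feature with label $1$ stays unresolved with probability at most $e^{-t}$. By (3) and $M/B^{j'-1}\le dB$, the last two rounds have expected cost

$$O\big(tNM+t(dB+\omega M)/\epsilon_0\big).$$

Under either schedule, each label is wrong with probability at most $2e^{-t/4}=1/(100n)$. Use the schedule with the smaller $B$, which equals $2B_R$. Including Lemma 6 and the abort, the total error probability is at most $0.04+0.1+0.1<1/3$. Adding the cost of the earlier rounds proves (b).

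*Proof of (c).* Before the abort is imposed, the correctness of the detector in (b) does not depend on $\omega$. Run it with the budget for $\omega=\tau$, and declare the object absent if it aborts. When the object is absent, aborting causes no error. When it is present, every $\epsilon_0$-occluded feature has label $0$ and so disagrees with $\theta\equiv1$. These features then have weight at most $\tau$, and the bound on the expected cost applies. □
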